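# The Sample Size of AND/OR Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

AND/OR importance sampling stores independent samples on an AND/OR tree or graph and recombines their parts. Recombination is known never to increase the variance. We ask how many samples the method needs, and we answer for every model, proposal and pseudo tree, up to a factor polynomial in the number of variables. When log-probabilities concentrate, the logarithm of the sample size is given by a min–max formula over partitions of the pseudo tree. The formula involves the entropies of the contexts as well as the divergence $D$ of the target from the proposal. As an application we prove a square-root law. On any grid model with a product proposal whose factors are bounded below, a suitable AND/OR graph needs only $e^{O(\sqrt D)}$ samples up to polynomial factors, whereas importance sampling typically needs $e^{D}$. In general no pseudo tree does better, and AND/OR trees cannot do as well.

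## 1 Introduction

The probability of evidence in a Bayesian network and the partition function of a Markov network are both sums of a product of local functions. Importance sampling estimates such a sum by averaging weighted draws from a proposal $Q$. Its cost is well understood. If $P$ is the normalized summand and $\log(P/Q)$ is concentrated under $P$, then about $e^{D}$ samples are necessary and sufficient, where $D=\mathrm{KL}(P\|Q)$ [Chatterjee and Diaconis, 2018]. The variance can overstate this number by an exponential factor.

AND/OR importance sampling [Gogate and Dechter, 2008, 2012] extracts more from the same draws. When two samples agree on the context of a variable, their parts below that variable can be exchanged, and the estimator averages over all such exchanges. Its established guarantee is an ordering of variances. An ordering does not say when the gain is exponential, when it is negligible, or which pseudo tree to use. This paper asks what replaces $e^D$.

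The difficulty is that the available exchanges are random and change with the sample size. Our approach is to cut the pseudo tree, separately for each assignment, at the contexts that are likely enough to be sampled repeatedly. We show that the estimator is accurate precisely when, for most assignments under $P$, every *subfamily* of the resulting pieces is adequately covered by independent samples. The bounds assume nothing about domain sizes, width, zeros or concentration.

Section 2 fixes notation. Section 3 states the main theorem and Section 4 proves it. Section 5 derives the min–max formula, and Section 6 proves the square-root law for grids. Section 7 discusses earlier work and summarizes.

## 2 Preliminaries

The variables $X_1,\dots,X_n$ have finite domains and are identified with their indices. We write $x_U$ for the restriction of an assignment $x$ to a set $U$, and $P(x_U)$, $Q(x_U)$ for marginal probabilities. Logarithms are natural. Given $f\ge0$, the task is to estimate $Z=\sum_x f(x)>0$. The *target* is $P=f/Z$, and the *proposal* $Q$ is positive wherever $f$ is.

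### 2.1 Pseudo trees and contexts

**Definition 2.1 (Context System).** Let $T$ be a rooted tree on $\{1,\dots,n\}$, the *pseudo tree*, numbered so that the parent $pa(i)$ precedes $i$. A *context system* consists of *contexts* $S_i$ and *clusters* $C_i=S_i\cup\{i\}$ such that $S_1=\emptyset$, $S_i\subseteq C_{pa(i)}$ for $i>1$, and

$$f(x)=\prod_{i=1}^n f_i(x_{C_i}),\qquad Q(x)=\prod_{i=1}^n Q_i(x_i\mid x_{S_i}).$$

Taking $S_i$ to be all ancestors of $i$ gives the AND/OR tree. Taking only the ancestors that share a factor of $f$ or $Q$ with $i$ or with a descendant of $i$ gives the context-minimal AND/OR graph [Dechter and Mateescu, 2007]. Merging AND nodes, as in [Gogate and Dechter, 2008], gives a context system between these two. Summing out variables from the leaves shows that $P$ also factors as $\prod_iP(x_i\mid x_{S_i})$.

For a set $A$ of nodes, put

$$C_A=\bigcup_{i\in A}C_i,\qquad x[A]=x_{C_A},\qquad q_A(x)=\prod_{i\in A}Q_i(x_i\mid x_{S_i}).$$

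For a family $\mathcal A$ of node sets, $C_{\mathcal A}$ and $x[\mathcal A]$ refer to the union of its members. The least node of a connected set is its *top*. If $r$ is the least node of $A$, then

$$Q(x[A])\le Q(x_{S_r})\,q_A(x),\quad\text{with equality if $A$ is connected.}\tag{1}$$

To see this, generate the variables in order. A match on $C_r$ has probability $Q(x_{S_r})Q_r(x_r\mid x_{S_r})$. Given the earlier variables, a match on a later $C_i$ has probability $Q_i(x_i\mid x_{S_i})$ if $S_i$ matches, and zero otherwise. When $A$ is connected, $S_i$ has already been matched at the parent of $i$.

### 2.2 The AND/OR sample mean

Draw $X^1,\dots,X^N$ independently from $Q$, and let $\#(x_U)$ be the number of samples that agree with $x$ on $U$. The *counts* are the $n$ tables $\#(x_{C_i})$.

**Definition 2.2 (AND/OR Sample Mean).** The AND/OR sample mean is

$$\widehat Z=\sum_{x:\,Q(x)>0}\widehat Q(x)\frac{f(x)}{Q(x)},\qquad \widehat Q(x)=\prod_{i=1}^n\frac{\#(x_{C_i})}{\#(x_{S_i})},$$

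where $\widehat Q(x)=0$ if some numerator vanishes.

This is the recursion of Gogate and Dechter written out: frequency-weighted averages at OR nodes and products at AND nodes. We call it the *tree mean* or the *graph mean* for the two extreme context systems. It is unbiased, so its error can be written in three ways:

$$\operatorname{err}(N)=\tfrac12\,\mathbb E\big|\widehat Z/Z-1\big|=\mathbb E\big(\widehat Z/Z-1\big)^+=1-\mathbb E\min\{\widehat Z/Z,1\}.$$

An error near $0$ means that $\widehat Z/Z$ is close to $1$ with high probability. An error near $1$ means that $\widehat Z/Z$ is close to $0$ with high probability.

## 3 Sample Size in AND/OR Space

We first motivate and state the criterion. We then give a representation of the estimator that both halves of the proof use.

### 3.1 Covering by parts

Consider a root $X_1$ with two children $X_2,X_3$, the running example of [Gogate and Dechter, 2008]. Informally, an assignment $x$ can arise in two ways. If $NQ(x_1)\ll1$, a sample with $X_1=x_1$ has no partner, and it must supply both children itself. If $NQ(x_1)\gg1$, the children can come from different samples, and about $NQ(x_1,x_2)\cdot NQ(x_1,x_3)$ pairs of samples produce $x$. The second way gains a factor $N$ but pays for $x_1$ twice. It also requires each branch to be sampled well enough on its own.

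**Definition 3.1 (Pieces).** Let $u\ge1$. Node $i$ is *open* for $x$ if $Q(x_{S_i})\ge1/u$, and *closed* otherwise. Deleting the edge above every open non-root node splits $T$ into connected sets, the *pieces* of $x$. We denote this partition by $\pi_u(x)$.

The root is always open, and the open nodes are exactly the tops of the pieces. Whether a set $B$ is a piece of $x$ depends only on $x[B]$, because $C_B$ contains the contexts of all nodes of $B$ and of their children.

**Definition 3.2 (Uncovered Mass).** An assignment $x$ with $P(x)>0$ is *covered at level $u$* if

$$P(x[\mathcal A])\le\prod_{B\in\mathcal A}\big(2nu\,Q(x[B])\big)\quad\text{for every nonempty }\mathcal A\subseteq\pi_u(x).\tag{2}$$

The *uncovered mass* $\delta(u)$ is the $P$-probability that (2) fails.

For $n=1$ the estimator is ordinary importance sampling, and $\delta(u)$ is the $P$-probability that $P/Q>2u$.

**THEOREM 3.3 (Sample Size).** *For every context system, every $N\ge1$ and every $u\ge1$,*

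$$\delta(u)-\frac{nN}{u}\;\le\;\operatorname{err}(N)\;\le\;\delta(u)+6n\sqrt{\frac uN}.$$

Let $N(\varepsilon)$ be the least $N$ with $\operatorname{err}(N)\le\varepsilon$, and let $u(\varepsilon)=\inf\{u\ge1:\delta(u)\le\varepsilon\}$. For $0<\varepsilon<1$ the theorem gives

$$\frac{\varepsilon}{n}\,u(2\varepsilon)\;\le\;N(\varepsilon)\;\le\;\frac{144n^2}{\varepsilon^2}\,u(\varepsilon/2)+1.$$

The loss is polynomial in $n$, although (2) may contain exponentially many conditions.

### 3.2 Recombination as a walk

Arrange the samples as the rows of an $N\times n$ array, generated column by column. A *walker* is a sequence of rows $J_1,\dots,J_n$. Row $J_i$ is chosen, possibly at random, just before column $i$ is generated, and for $i>1$ it must agree with row $J_{pa(i)}$ on $S_i$. The walker's *output* $Y$ is defined by $Y_i=X^{J_i}_i$. By induction, row $J_i$ agrees with $Y$ on $C_i$.

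**LEMMA 3.4.** *For every walker, $\Pr(Y=y\mid\text{counts})=\widehat Q(y)$.*

*Proof.* Fix $y$ and possible values $t_1,\dots,t_n$ of the count tables. Condition on everything that precedes the generation of column $i$. Suppose that the earlier tables equal $t_1,\dots,t_{i-1}$ and the earlier outputs equal $y_1,\dots,y_{i-1}$.

Group the rows by their values on $S_i$. The group sizes are determined by $t_{pa(i)}$, and the new entries within a group are i.i.d. Hence table $i$ equals $t_i$ with a probability $p_i$ that depends only on the tables. Given that it does, exchangeability shows that the walker's entry is $y_i$ with probability $\#(y_{C_i})/\#(y_{S_i})$.

Multiplying over $i$ gives $\Pr(\text{counts}=t,\,Y=y)=\widehat Q(y)\prod_ip_i$. The same calculation without $Y$ gives $\Pr(\text{counts}=t)=\prod_ip_i$. □

For the walker that stays in row 1, the lemma says that

$$\widehat Z/Z=\mathbb E\big[P(X^1)/Q(X^1)\mid\text{counts}\big].\tag{3}$$

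This identity has two standard consequences. First, shrinking the contexts coarsens the counts, so by Jensen's inequality it cannot increase the error.

Second, our lower bound extends to other estimators. Fix $w=f/Q$, and let $U$ be any statistic that is unbiased for $\mathbb E_{Q'}w$ under sampling from every $Q'\propto Q\exp\sum_i\theta_i(x_{C_i})$. The counts are complete and sufficient for this exponential family, so $\mathbb E[U\mid\text{counts}]=\widehat Z$. The error of $U$ is therefore at least $\operatorname{err}(N)$.

## 4 Proof of the Sample Size Theorem

### 4.1 Sufficiency

Consider the following walker. At a node that is open for the output so far, it picks a row uniformly among those with the required context value. At a closed node $i$ it keeps row $J_{pa(i)}$. Run two such walkers $J,J'$ on the same array with independent choices, and let $Y,Y'$ be their outputs.

**LEMMA 4.1.** *The set $\{i:J_i=J'_i\}$ is the union of a family of pieces of $Y$, and $Y'$ agrees with $Y$ on the clusters of this set. If $N\ge36n^2u$, then for all $y,y'$ with $Q(y)>0$ and all $\mathcal A\subseteq\pi_u(y)$,*

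$$\Pr\Big(Y=y,\;Y'=y',\;\{i:J_i=J_i'\}=\bigcup\mathcal A\Big)\le Q(y)Q(y')\prod_{B\in\mathcal A}\frac{5}{NQ(y[B])}.\tag{4}$$

*Proof.* If the walkers share a row at $i$, their outputs agree on $C_i$. Suppose that $j$ is closed for $Y$ and that the walkers share a row at $j$ or at $pa(j)$. Then the outputs agree on $S_j$, so neither walker moves at $j$, and they share a row at both nodes. This proves the first claim.

For (4), put $A=\bigcup\mathcal A$. We may assume $y'[A]=y[A]$. Define a *forced process* in which the walkers choose rows by the same rule, but entry $(J_i,i)$ is set to $y_i$, and entry $(J'_i,i)$ is set to $y'_i$ if $J'_i\ne J_i$. All other entries are drawn from $Q_i$ as usual. For each outcome in the event of (4), its true probability equals its forced probability times

$$\prod_iQ_i(y_i\mid y_{S_i})\prod_{i\notin A}Q_i(y'_i\mid y'_{S_i})=\frac{Q(y)Q(y')}{q_A(y)}.$$

By (1), it now suffices to show that in the forced process the walkers share a row at all the tops $r$ of $\mathcal A$ with probability at most $\prod_r5/\lambda_r$, where $\lambda_r=NQ(y_{S_r})$. The tops are open, so $\lambda_r\ge N/u\ge36n^2$.

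Realize the forced process with an auxiliary array of $N$ independent samples from $Q$. Each row copies its auxiliary row until a walker first visits it, and afterwards uses fresh randomness for its unforced entries. Let $M_r$ be the number of auxiliary rows that match $y$ on $S_r$. It is binomial with mean $\lambda_r$.

At most $2n$ rows are ever visited, and the first walker outputs $y$. At $r$ it therefore chooses uniformly among at least $\max\{1,M_r-2n\}$ rows. Given the auxiliary array and the past, it meets the second walker with probability at most

$$\xi_r=\frac1{\max\{1,M_r-2n\}}\le\frac4{\lambda_r}+\mathbf 1\{M_r\le\lambda_r/2\}.$$

There are at most $n$ tops. By Hölder's inequality, the probability of meeting at all of them is at most $\mathbb E\prod_r\xi_r\le\prod_r\|\xi_r\|_n$. The Chernoff bound gives $\Pr(M_r\le\lambda_r/2)\le e^{-\lambda_r/8}$. Using also $e^{-z}\le4e^{-2}z^{-2}$, we get

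$$\|\xi_r\|_n\le\frac4{\lambda_r}+e^{-\lambda_r/(8n)}\le\frac4{\lambda_r}+\frac{36n^2}{\lambda_r^2}\le\frac5{\lambda_r}.\qquad\square$$

*Proof of the upper bound in Theorem 3.3.* The bound is trivial unless $N\ge36n^2u$. Let $G$ be the set of covered assignments, and put $g=\mathbf 1_GP/Q$ and $V=\sum_x\widehat Q(x)g(x)$. Then $\mathbb EV=P(G)$, and $\widehat Z/Z-V$ is nonnegative with mean $\delta(u)$. Consequently

$$\operatorname{err}(N)\le\delta(u)+\tfrac12\sqrt{\operatorname{Var}V}.$$

By Lemma 3.4, $V=\mathbb E[g(Y)\mid\text{counts}]$. The two walkers are i.i.d. given the array, so Jensen's inequality gives $\mathbb EV^2\le\mathbb E[g(Y)g(Y')]$.

Expand this expectation using (4). The empty family contributes at most $P(G)^2$. For a nonempty family $\mathcal A$, only those $y'$ with $y'[\mathcal A]=y[\mathcal A]$ occur, and their total $P$-mass is $P(y[\mathcal A])$. By (2),

$$\operatorname{Var}V\le\sum_{y\in G}P(y)\sum_{\emptyset\ne\mathcal A\subseteq\pi_u(y)}P(y[\mathcal A])\prod_{B\in\mathcal A}\frac5{NQ(y[B])}\le\Big(1+\frac{10nu}N\Big)^n-1\le\frac{12n^2u}N.$$

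The last step uses $10n^2u/N\le10/36$. □

### 4.2 Necessity

*Proof of the lower bound in Theorem 3.3.* We may assume $N\le u$. Let $\Pr'$ be the law under which $X^1$ is drawn from $P$ and the other samples from $Q$. By (3), every event $E$ determined by the counts satisfies

$${\Pr}'(E)-\Pr(E)=\mathbb E\big[(\widehat Z/Z-1)\mathbf 1_E\big]\le\operatorname{err}(N).\tag{5}$$

A *witness* is a pair $(\mathcal A,x[\mathcal A])$ such that $P(x)>0$, $\mathcal A\subseteq\pi_u(x)$, and the inequality in (2) fails. Let $E$ be the event that some witness satisfies the following for every $B\in\mathcal A$:

- $\#(x_{C_i})\ge1$ for all $i\in B$;
- $\#(x_{S_i})=1$ for all $i\in B$ other than the top.

This event is determined by the counts.

Under $\Pr'$, the event $E$ occurs whenever $X^1$ is uncovered and no other sample matches it on the context of a closed node. There are at most $n-1$ closed nodes, and each is matched by a given sample with probability less than $1/u$. Thus

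$${\Pr}'(E)\ge\delta(u)-(n-1)N/u.\tag{6}$$

To bound $\Pr(E)$, fix a witness with $k$ pieces. The two conditions force each piece $B$ to be matched on all of $C_B$ by a single row. Indeed, for a non-top $i\in B$, a row matching $C_i$ and a row matching $C_{pa(i)}$ both match $S_i$, so they are the same row.

One row may match several pieces. Tops are open, so $q_B(x)\le uQ(x[B])$ for every piece. By (1), a given row matches a group $\Gamma$ of pieces with probability at most $u^{|\Gamma|-1}\prod_{B\in\Gamma}Q(x[B])$. There are at most $k!$ partitions of $\mathcal A$ into groups. A partition into $j$ groups can be assigned distinct rows in at most $N^j$ ways, and $N^ju^{k-j}\le Nu^{k-1}$. The witness therefore satisfies the two conditions with probability at most

$$k!\,Nu^{k-1}\prod_{B\in\mathcal A}Q(x[B])\le\frac Nu\cdot\frac{k!}{(2n)^k}\,P(x[\mathcal A]).$$

Every full assignment that extends a witness has the members of $\mathcal A$ among its own pieces. It therefore extends at most $\binom nk$ witnesses with $k$ pieces. So the probabilities $P(x[\mathcal A])$ of these witnesses sum to at most $\binom nk$, and

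$$\Pr(E)\le\frac Nu\sum_{k\ge1}\binom nk\frac{k!}{(2n)^k}\le\frac Nu.$$

Combining this with (5) and (6) completes the proof. □

## 5 The Sample Size Exponent

We now identify the quantity that replaces $D$. For a set $U$ of variables, write

$$H(U)=-\mathbb E_P\log P(X_U),\qquad c(U)=-\mathbb E_P\log Q(X_U),\qquad D(U)=c(U)-H(U)$$

for the marginal entropy, cross-entropy and divergence.

**Definition 5.1 (AND/OR Exponent).** For a family $\mathcal A$ of disjoint connected node sets, let $K(\mathcal A)=\sum_{B\in\mathcal A}c(C_B)-H(C_{\mathcal A})$. For a partition $\pi$ of $T$ into connected blocks, let

$$R(\pi)=\max_{\emptyset\ne\mathcal A\subseteq\pi}\frac{K(\mathcal A)}{|\mathcal A|}.$$

The *AND/OR exponent* is $R^*=\min_\pi R(\pi)$.

The number $K(\mathcal A)$ is itself a divergence. It compares the tuple $(X[B])_{B\in\mathcal A}$ read from one draw of $P$ with the same tuple read from $|\mathcal A|$ independent draws of $Q$. Hence $R^*\ge0$, and the one-block partition shows that $R^*\le D$.

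For $t\ge0$, let $\pi^t$ be the partition obtained by cutting above every non-root $i$ with $c(S_i)\le t$. There are at most $n$ such partitions, and one of them is optimal.

**LEMMA 5.2.** *If $t\ge R^*$, then $R(\pi^t)\le t$.*

*Proof.* Let $\pi$ attain $R^*$. Fix a nonempty $\mathcal A\subseteq\pi^t$ with union $A$, and let $\mathcal F$ consist of the blocks of $\pi$ that meet $A$. Subadditivity of conditional entropy and monotonicity of $D(\cdot)$ give

$$H(C_{\mathcal F})-H(C_A)\le\sum_{F\in\mathcal F}\big(H(C_F)-H(C_{F\cap A})\big)\le\sum_{F\in\mathcal F}\big(c(C_F)-c(C_{F\cap A})\big).$$

Since $K(\mathcal F)\le t|\mathcal F|$, it follows that $H(C_A)\ge\sum_F\big(c(C_{F\cap A})-t\big)$.

Let $\gamma_i=-\mathbb E_P\log Q_i(X_i\mid X_{S_i})$, and let $r(F)$ be the least node of $F\cap A$. The nodes $r(F)$ are distinct, so (1) yields

$$H(C_A)\ge\sum_{i\in A}\gamma_i+\sum_{F\in\mathcal F}\big(c(S_{r(F)})-t\big)\ge\sum_{i\in A}\Big(\gamma_i+\min\{0,\,c(S_i)-t\}\Big).$$

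The nodes of $A$ with $c(S_i)\le t$ are exactly the tops of $\mathcal A$. By the equality case of (1), the last sum is $\sum_{B\in\mathcal A}(c(C_B)-t)$. Thus $K(\mathcal A)\le t|\mathcal A|$. □

**THEOREM 5.3 (Cutoff).** *Suppose that with $P$-probability at least $1-\eta$, simultaneously for every set $U$ of the form $C_A$ or $S_i$,*

$$|\log P(X_U)+H(U)|<\sigma\quad\text{and}\quad|\log Q(X_U)+c(U)|<\sigma.$$

*Then for every $z\ge0$:*

*(a) if $\log N\ge R^*+4n\sigma+z$, then $\operatorname{err}(N)\le\eta+6ne^{-z/2}$;*

*(b) if $\log N\le R^*-4n\sigma-z$, then $\operatorname{err}(N)\ge1-\eta-2n^2e^{-z}$.*

*Proof.* Call $x$ *typical* if it satisfies the hypothesis. Given $a\ge0$, split $[a,a+4n\sigma)$ into $n$ intervals of length $4\sigma$. One of them, $[b,b+4\sigma)$, contains none of $c(S_2),\dots,c(S_n)$. Put $u=e^{b+2\sigma}$. Every typical $x$ then has $\pi_u(x)=\pi^b$, and for every nonempty $\mathcal A\subseteq\pi^b$,

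$$\Big|\log\frac{P(x[\mathcal A])}{\prod_{B\in\mathcal A}Q(x[B])}-K(\mathcal A)\Big|<2\sigma|\mathcal A|.\tag{7}$$

For (a), take $a=R^*$. Lemma 5.2 gives $K(\mathcal A)\le b|\mathcal A|$, so by (7) every typical $x$ is covered. Also $u/N\le e^{-z}$, and Theorem 3.3 applies.

For (b), we may assume $2n^2e^{-z}<1$. Take $a=R^*-4n\sigma-\log(2n)$, so that $u\ge e^a\ge Ne^z/(2n)\ge1$. Some nonempty $\mathcal A\subseteq\pi^b$ has $K(\mathcal A)\ge R^*|\mathcal A|$, and $R^*-2\sigma\ge\log(2nu)$. By (7), no typical $x$ is covered. Theorem 3.3 applies with $nN/u\le2n^2e^{-z}$. □

For instance, fix a model and replace each variable by the tuple of its values in $k$ independent copies of the model. The exponent is multiplied by $k$, and Chebyshev's inequality gives $\sigma=O(\sqrt k)$. So for each fixed $\varepsilon\in(0,1)$,

$$\log N(\varepsilon)=kR^*+O(\sqrt k).$$

**Example 5.4.** Return to the root with two children. Suppose that $Q$ agrees with $P$ on the root, which has entropy $h$, and that the children have conditional divergences $a$ and $b$. Then $D=a+b$. By Lemma 5.2, only the one-block partition and the partition into singletons matter, and they give

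$$R^*=\min\Big\{a+b,\;\max\Big\{a,\;b,\;\frac{a+b+h}2\Big\}\Big\}.$$

For $a=b$, the exponent is half that of importance sampling when $h=0$, and the gain disappears once $h\ge D$. The entropy of a context thus costs samples even when the proposal is exact on it.

The exponent is determined within a factor of two by quantities attached to single blocks.

**COROLLARY 5.5.** *Let $\Lambda=\min_\pi\max_{B\in\pi}\max\{c(S_{\mathrm{top}(B)}),\,D(C_B)\}$. Then $\Lambda\le R^*\le2\Lambda$.*

*Proof.* For the first inequality, use $\pi^{R^*}$ and apply Lemma 5.2 to single blocks. For the second, (1) applied to $P$ gives $H(C_{\mathcal A})\ge\sum_{B\in\mathcal A}\big(H(C_B)-H(S_{\mathrm{top}(B)})\big)$. Since $H\le c$, we obtain $K(\mathcal A)\le\sum_{B\in\mathcal A}\big(D(C_B)+c(S_{\mathrm{top}(B)})\big)$. □

**Example 5.6.** The factor two is sharp. Take a chain of $k+1$ variables with $e^h$ values each, constrained to be equal, with a uniform proposal and $S_i=\{i-1\}$. Then $D=kh$ and $\Lambda\le h$. A family of $j\ge1$ non-root singletons has $K=(2j-1)h$, and adding the root gives $K=2jh$. Hence $R^*=(2-1/k)h$, although no cluster has divergence above $h$.

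## 6 Grid Networks

We next apply Theorem 3.3 with a growing number of variables. A *grid model* has $n=m^2$ variables on an $m\times m$ grid, and the scope of each factor lies within a unit square. This includes pairwise grid Markov networks and grid Bayesian networks.

### 6.1 A square-root law

**THEOREM 6.1 (Square-Root Law).** *Consider a grid model and a product proposal $Q=\prod_vQ_v$ with $Q_v\ge e^{-\kappa}$ for some $\kappa>0$. For each $\varepsilon\in(0,1)$ there is a pseudo tree on which the graph mean has $\operatorname{err}(N)\le\varepsilon$ whenever*

$$N\ge\Big(\frac{12n}\varepsilon\Big)^2\exp\Big(10\sqrt{\kappa D/\varepsilon}+6\kappa+2/\varepsilon\Big).$$

*Proof.* Let $\ell=\lfloor\sqrt{D/(\kappa\varepsilon)}\rfloor+1$. For each residue $a$ modulo $\ell$, let $W_a$ be the union of the rows and columns whose index is congruent to $a$. Order the vertices, and let $d_v$ be the expected divergence of $P(X_v\mid\text{earlier variables})$ from $Q_v$. The chain rule and convexity give $\sum_vd_v=D$ and $D(W_a)\le\sum_{v\in W_a}d_v$. Each vertex lies in at most two of the sets $W_a$, so one of them, $W$, has $D(W)\le2D/\ell$.

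Removing $W$ leaves rectangular *cells* with sides less than $\ell$, each surrounded by at most $4\ell$ vertices of $W$. Start the pseudo tree with a chain through $W$, in which each context consists of all ancestors. Below its last node hang one chain per cell, in row-by-row order. (If $W$ is empty, the single cell is the whole tree.) The context of a cell node consists of the vertices surrounding the cell and the at most $\ell$ nodes immediately before it in its chain.

Every unit square lies in a cluster, so this is a context system. Cell clusters have at most $6\ell$ variables. By Section 3.2, passing to minimal contexts cannot increase the error.

Set $\log u=6\kappa\ell+(2/\varepsilon)(2D/\ell+1)$. Every cell node is then a singleton piece with $Q(x_{C_i})\ge1/u$. In the chain through $W$, the open nodes form an initial segment. All pieces of that chain except the last are therefore also singletons with $Q(x_{C_i})\ge1/u$, and the last piece has $C_B=W$. Each of these singletons contributes a factor of at least one to the right side of (2). So $x$ is covered as soon as $P(x_W)\le uQ(x_W)$.

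The negative part of $\log(P(X_W)/Q(X_W))$ has $P$-mean at most $1$. Markov's inequality applied to the positive part gives

$$\delta(u)\le\frac{D(W)+1}{\log u}\le\frac\varepsilon2.$$

Finally, $\log u\le10\sqrt{\kappa D/\varepsilon}+6\kappa+2/\varepsilon$, so the other term in Theorem 3.3 is also at most $\varepsilon/2$. □

### 6.2 Lower bounds for every pseudo tree

Consider the Ising model on $\{-1,1\}^{m\times m}$ given by

$$f(x)=\exp\Big(\beta\sum_{v\sim w}x_vx_w+5\beta\sum_vx_v\Big),$$

where the first sum runs over the grid edges. Let $Q$ be uniform.

**THEOREM 6.2.** *Let $\beta=\beta(m)\in(0,1]$ satisfy $\beta m/\log m\to\infty$. Then $\beta^2m^2/4\le D\le81\beta^2m^2$. There is an absolute constant $c_0>0$ such that $\operatorname{err}(N)\to1$ as $m\to\infty$ in each of the following cases:*

*(a) $N\le e^{c_0\sqrt D}$, for any pseudo tree and any context system;*

*(b) $N\le e^{c_0\min\{D,m\}}$, for the tree mean on any pseudo tree;*

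*(c) $N\le e^{c_0\min\{D,m\}}$, for the graph mean on the row-by-row chain.*

Part (a) shows that the order $\sqrt D$ in Theorem 6.1 is optimal. By (b), when $D\le m$, AND/OR trees improve the exponent of importance sampling on this model by at most a constant factor. The chain in (c) has the smallest possible induced width, so minimizing width does not suffice to find a good pseudo tree for sampling.

*Proof.* We first reduce all three parts to finding a large piece.

Given all other spins, and hence given any subset of them, a spin has mean $\mu\in[\tanh\beta,\tanh9\beta]\subseteq[3\beta/4,9\beta]$. Its divergence from a uniform spin lies in $[\mu^2/2,\mu^2]$, which gives the bounds on $D$. Also

$$\tfrac12\big(\sqrt{1+\mu}+\sqrt{1-\mu}\big)\le e^{-\mu^2/8}\le e^{-\beta^2/16}.$$

Summing out one spin at a time, we obtain for every vertex set $W$ and every $t>0$,

$$P\big\{P(X_W)\le tQ(X_W)\big\}\le\sqrt t\sum_{x_W}\sqrt{P(x_W)Q(x_W)}\le\sqrt t\,e^{-\beta^2|W|/16}.$$

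Take $u=2^s$ for an integer $s$ with $1\le s<m$. Node $i$ is open exactly when $|S_i|\le s$, so the pieces do not depend on $x$. Call the sets $C_B$, for pieces $B$, the *bags*. Applying (2) to a single piece, Theorem 3.3 gives for every bag $W$

$$\operatorname{err}(N)\ge1-\sqrt{2n2^s}\,e^{-\beta^2|W|/16}-nN2^{-s}.\tag{8}$$

Each grid edge carries an interaction and so lies in some cluster. The clusters containing a given vertex form a subtree of $T$. Hence the bags form a tree decomposition of the grid, in which adjacent bags share at most $s$ vertices.

A *cross* is the union of a row and a column. Crosses are connected and intersect pairwise. By the Helly property for subtrees, some bag meets every cross. In (a) and (b), let $W$ be such a bag.

*(a)* Let $U$ be a component of the grid with $W$ removed. The bags that meet $U$ lie on one side of a decomposition edge at $W$, so $U$ has at most $s$ outside neighbours. Every row or column that meets $U$ without lying inside it contains such a neighbour. If $U$ met more than $s$ rows, it would therefore contain a whole row. It would then meet all $m>s$ columns and contain a whole column. This is impossible, because $W$ meets every cross.

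It follows that any $s+1$ consecutive vertices of a column include a vertex of $W$, and so

$$|W|\ge m\Big\lfloor\frac m{s+1}\Big\rfloor\ge\frac{m^2}{4s}.$$

Choose $s=\lfloor\beta m/8\rfloor$. Then $\beta^2|W|/16\ge s$.

*(b)* Choose $s=\lfloor\min\{m/2,\beta^2m^2/32\}\rfloor$. A piece whose top has fewer than $s$ ancestors is a singleton, and its bag has at most $s$ vertices. A set that meets every cross has at least $m$ vertices. Thus $W=S_r\cup T_r$, where $|S_r|=s$ and $T_r$ is the whole subtree rooted at $r$.

The rows and columns that avoid $S_r$ form a connected set containing a cross, so this set meets $T_r$. All outside neighbours of $T_r$ lie in $S_r$, so the set lies inside $T_r$. Hence $|W|\ge m(m-s)\ge m^2/2$, and again $\beta^2|W|/16\ge s$.

*(c)* Choose $s$ as in (b). Each vertex in rows $2,\dots,m-1$ has the preceding $m$ vertices in its context and is closed. These rows therefore lie in one bag $W$. For $m\ge4$ we have $|W|\ge m^2/2$, so $\beta^2|W|/16\ge s$.

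In all three cases $s/\log n\to\infty$, and (8) gives $\operatorname{err}(N)\to1$ for $N\le2^{s/2}$. The bound $D\le81\beta^2m^2$ turns this into the stated ranges. □

## 7 Related Work and Summary

The AND/OR sample means, their unbiasedness and the ordering of their variances are due to [Gogate and Dechter, 2008, 2012]. Identity (3) expresses the known fact that the maximum likelihood estimate in a decomposable model is also its minimum variance unbiased estimate; see [Mano, 2025].

The sample size of ordinary importance sampling was determined by [Chatterjee and Diaconis, 2018], from whom we take the $L^1$ criterion and the idea of truncating before computing a second moment. [Block and Shetty, 2026] give sharp bounds for estimating a partition function in terms of the tail of $P/Q$. Neither work exploits a factorization. Theorems 3.3 and 5.3 extend the Chatterjee–Diaconis threshold from a single node to an arbitrary context system.

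When all contexts are empty, the AND/OR mean is a product-form estimator. Such estimators, and relatives based on nested sampling, are studied by [Aitchison, 2019] and [Kuntz et al., 2022]. On a chain, the graph mean is a form of marginalized importance sampling, for which [Xie et al., 2019] and [Yin and Wang, 2020] bound the mean squared error once every state is visited often. The present bounds are two-sided for each instance, and they include the regime in which many contexts are seen once or never.

Conditions on all subfamilies, together with a weighted second moment argument, appear in the multivariate covering lemma of information theory [El Gamal and Kim, 2011, Lemma 8.2] and its one-shot form [Liu et al., 2019, Lemma 6]. Condition (2) is modelled on them. In those results the parts are fixed in advance and drawn from conditionally independent codebooks of prescribed sizes. Here they overlap, come from the same samples, are normalized by random counts, and depend on both the assignment and the sample size.

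Theorem 6.1 uses the shifting technique of [Baker, 1994] with a Shearer-type inequality. Its decomposition resembles cutset sampling [Bidyuk and Dechter, 2007], but the cells are handled by recombining samples, with no exact summation. The crosses in Theorem 6.2 are the standard bramble of the grid [Seymour and Thomas, 1993].

In summary, the uncovered mass determines the sample size of AND/OR importance sampling, up to a factor of order $(n/\varepsilon)^3$ and a constant-factor change in the accuracy $\varepsilon$. Under concentration the threshold is $e^{R^*}$. On grids, a well-chosen AND/OR graph reduces the exponent from $D$ to order $\sqrt D$, and this is optimal. We have not optimized the polynomial factor. Like $D$, the criterion depends on the target, so it describes the cost of the estimator and does not by itself provide a stopping rule.
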